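# In the Worst Case, Certifying Supercriticality Is as Hard as Estimating the Feedback Operator

Claude

*Autonomous unpublished manuscript*

### Abstract

Rodríguez Domínguez (2026) classifies a market with \(p\) assets by projecting a Wald region with order \(p^2\) degrees of freedom through a scalar stability margin. This paper shows that, for the supercritical label, the resulting loss of power is unavoidable up to a constant factor. For every sufficiently large \(p\), it constructs a model satisfying the original assumptions in which every uniformly valid classifier has almost trivial power at some operator lying a Wald distance of order \(p\) from the subcritical set. Projection resolves the regime at that order of distance. The construction uses dependent scores whose long-run covariance is polynomially ill-conditioned. With independent homoskedastic Gaussian observations, the lower bound is of order \(p/\log p\). The two labels are not symmetric: in the Gaussian shift experiment, distance of order \(\sqrt p\) suffices to certify subcriticality under every known covariance. The results concern worst-case rates in large dimension.

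**Keywords:** spectral inference; minimax testing; projection; nonregularity; Ramanujan graphs

**JEL classification:** C12; C13; C32; G12

## 1. Introduction

Rodríguez Domínguez (2026), called RD below, asks on which side of a spectral boundary an estimated feedback operator lies. The procedure forms a confidence ellipsoid for all inputs and declares a regime only when the whole ellipsoid agrees. It remains valid at repeated and defective roots, but it appears wasteful. It spends about \(3p^2/2\) degrees of freedom on one sign, and its simulated coverage is 99.992 per cent at a nominal 95 per cent. The only lower bound in RD is a scalar two-point argument, which excludes reliable resolution within a bounded number of standard errors.

That leaves a wide gap. Projection guarantees resolution at a Wald distance of order \(p\), while the lower bound is of order one. In sample size the ratio is \(p^2\). There is reason to expect an improvement, because the margin depends on only \(p\) eigenvalues and testing is usually cheaper than estimation.

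This paper closes the gap for the supercritical label. In the worst case over the models admitted by RD, the required distance has exact order \(p\). This is also the error made in estimating the entire operator. No bootstrap, recalibrated critical value, or other classifier can save even a logarithmic factor uniformly. Under independent homoskedastic Gaussian sampling, the possible saving in sample size is at most of order \(\log^2p\).

The sharp bound comes from the fact that a spectral margin can enforce a system of matrix equations. The equations used here say that three observed blocks are a common rotation of the generators of a Ramanujan graph. Reversing the signs of the blocks moves them far from every solution, yet the reversal cannot be detected in noise.

Section 2 reviews related work. Section 3 states the results, Section 4 explains the constructions and their limits, and Section 5 concludes. Proofs are in the appendices.

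## 2. Related literature and positioning

The closest general result is due to Blanchard, Carpentier and Gutzeit (2018). For a convex null hypothesis in \(\mathbb R^d\), they show that projection resolves separation of order \(\sqrt d\), and that an orthant requires at least order \(\sqrt d/\log^{3/2}d\). Thépaut and Verzelen (2021) obtain near-estimation lower bounds for non-even Schatten norms of a noisy matrix. For matrices of suitably bounded norm, they also show that polynomial approximation saves logarithmic factors. Fanizza, O'Donnell and Wadhwa (2026) prove that quantum spectrum estimation is almost as hard as tomography.

These arguments match moments, in the tradition of Lepski, Nemirovski and Spokoiny (1999). The reduction to one component at a time in Appendix A follows Thépaut and Verzelen. Theorem 1 differs in that it matches moments of several noncommuting matrices while keeping the hypotheses a constant relative distance apart. This is why no logarithm is lost.

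Testing is known to be as hard as learning in some other problems, including contaminated covariance testing (Diakonikolas and Kane, 2021) and passive estimation of an \(\mathcal H_\infty\) norm (Tu, Boczar and Recht, 2018). Costa et al. (2026) study stability inference for random drift ensembles through the Fisher information. I know of no earlier lower bound of the order obtained here for certifying instability.

Three further ideas are borrowed. Encoding constraints in the stability of an affine matrix family is standard in complexity theory (Blondel and Tsitsiklis, 1997; Ahmadi et al., 2026). Matrix tuples with nearly equal traces need not be nearly conjugate, and expansion is a known obstruction (Jung, 2007; Farah, Jekel and Pi, 2023). Gaussian representations and saddle points for spherical integrals go back at least to Guionnet and Maïda (2005). The versions needed here are proved in full.

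## 3. Model, separation, and lower bounds

### 3.1 Boundary and Wald distance

For a real square matrix, write \(\mu(M)=\min\operatorname{Re}\operatorname{spec}(M)\). The primitives are \(\vartheta=(Q,K,c)\): conditional risk \(Q\succ0\), an unrestricted cross-impact matrix \(K\), and capacity \(c>0\). The margin is

\[
m(\vartheta)=\mu\!\left(cQ^{-1}K+\tfrac12I\right).
\]

The regime is subcritical (SUB) when \(m>0\) and spectrally supercritical (SUP) when \(m<0\).

In RD, long-horizon returns have conditional covariance \(Q\), and a capacity measurement has mean \(c\). After state variables are removed, temporary price changes satisfy \(Y_t=KX_t+\varepsilon_t\), where the flow \(X_t\) has an instrument \(W_t\). Conditions A1–A6 of RD require:

- stationarity and geometric absolute regularity;
- moments of order above eight and a nondegenerate state design;
- the stated moment restrictions and a strong first stage;
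- interior primitives in a compact set;
- a nonsingular long-run score covariance \(\Sigma\), estimated by a fixed HAC rule.

Under these conditions, \(\widehat\Sigma\) is uniformly consistent and the Wald statistic is uniformly asymptotically chi-square (RD, Lemma 4(a)). It has \(p(p+1)/2+p^2+1\) degrees of freedom. For fixed \(\alpha\in(0,1/2)\), its \(1-\alpha\) quantile is \(q=(3/2+o(1))p^2\). Projection declares SUP when \(m<0\) throughout the Wald region.

Write \(\|x\|_\Sigma^2=x'\Sigma^{-1}x\). The strength of a supercritical alternative \(P\) at sample size \(T\) is its Wald distance from the other regime:

\[
\Delta_T(P)=\inf\left\{\sqrt T\,\|\vartheta-\vartheta(P)\|_{\Sigma(P)}:\ m(\vartheta)\ge0\right\}.
\tag{3.1}
\]

The margin itself is an unsuitable measure of strength, since at a defective root a tiny perturbation can remove a large margin.

Below, \(\|\cdot\|\) is the operator norm, \(\|\cdot\|_F\) is the Frobenius norm, and \(\langle\cdot,\cdot\rangle\) is the Frobenius inner product. The constants \(c_i>0\), \(C\), \(C_1\) and \(p_0\) are absolute.

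### 3.2 The Gaussian shift experiment

Suppose first that one observes

\[
\widehat M=M+Z,\qquad Z\sim N(0,\Omega),
\tag{3.2}
\]

where \(\Omega\) is a known positive-definite covariance on \(\mathbb R^{p\times p}\). Put

\[
D_\Omega(M)=\inf\{\|M'-M\|_\Omega:\mu(M')\ge0\}.
\]

A test is valid if it declares SUP with probability at most \(\alpha\) whenever \(\mu(M)\ge0\). Let \(\rho_\alpha(\Omega)\) be the infimum of the \(\rho\) for which some valid test has power at least \(1-\alpha\) on \(\{D_\Omega\ge\rho\}\).

Let \(r^2\) be the \(1-\alpha\) quantile of \(\chi^2_{p^2}\). Projection declares SUP when \(D_\Omega(\widehat M)>r\). Since \(|D_\Omega(\widehat M)-D_\Omega(M)|\le\|Z\|_\Omega\), it gives \(\rho_\alpha(\Omega)\le2r=(2+o(1))p\).

**Theorem 1 (sharp worst-case separation).**

For every \(p\ge p_0\), there are a covariance \(\Omega\) with condition number at most \(p^C\) and compactly supported priors \(\pi_+,\pi_-\) such that:

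1. \(\mu(M)>0\) on the support of \(\pi_+\);
2. \(D_\Omega(M)\ge c_1p\) on the support of \(\pi_-\);
3. the two induced laws of \(\widehat M\) differ by at most \(2p^{-1/2}\) in total variation.

Consequently, for fixed \(\alpha\in(0,1/2)\) and all large \(p\),

\[
c_1p\le\sup_\Omega\rho_\alpha(\Omega)\le(2+o(1))p .
\]

The lower bound on \(\rho_\alpha\) follows because a valid test has average power at most \(\alpha+2p^{-1/2}\) under \(\pi_-\). Appendix B constructs the priors. The next result, proved in Appendix C, shows that most of the difficulty survives without a specially chosen covariance.

**Theorem 2 (white noise).**

For \(p\ge p_0\) and \(\Omega=I\), there are compactly supported priors satisfying properties 1–3, with \(c_1p\) replaced by \(c_2p/\log p\). In particular, \(\rho_\alpha(I)\ge c_2p/\log p\) for fixed \(\alpha\in(0,1/2)\) and all large \(p\).

### 3.3 Regime decisions in the observation model

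A classifier may now be any function of the full sample. Call it valid on a class \(\mathcal P\) if

\[
\limsup_{T\to\infty}\ \sup_{P\in\mathcal P:\ m(\vartheta(P))>0}P(\mathrm{SUP})\le\alpha .
\]

The guarantee in Corollary 5 of RD implies this property. As in RD, \(p\) is fixed while \(T\to\infty\).

**Theorem 3 (rate optimality of projection).**

(a) On any class satisfying A1–A6, if \(\liminf_T\Delta_T(P_T)>2\sqrt q\), then exact projection satisfies \(\liminf_TP_T(\mathrm{SUP})\ge1-\alpha\).

(b) For every \(p\ge p_0\), there is a class satisfying A1–A6 on which every valid classifier admits a sequence \(P_T\) with

\[
\liminf_T\Delta_T(P_T)\ge c_3p,
\qquad
\limsup_TP_T(\mathrm{SUP})\le\alpha+2p^{-1/2}.
\]

(c) With \(c_3p\) replaced by \(c_3p/\log p\), statement (b) holds on a class of independent, identically distributed, homoskedastic Gaussian observations with exogenous flow.

For a fixed law, \(\Delta_T\) grows as \(\sqrt T\). Projection would therefore resolve the alternatives in (b) with a constant multiple of the sample size, and those in (c) with a multiple of order \(\log^2p\). The lower bounds also cover every uniformly valid upper confidence bound for \(m\), since a negative bound is a declaration of SUP. Appendix D gives the proof.

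### 3.4 The opposite label

One might suspect that an adversarial covariance makes any spectral hypothesis as hard as estimation. It does not.

**Proposition 4 (subcriticality is easier).**

In (3.2), for every \(p\ge3\) and every \(\Omega\), there is a level-\(\alpha\) test of \(\mu(M)\le0\) with power at least \(1-\alpha\) whenever the \(\|\cdot\|_\Omega\)-distance from \(M\) to \(\{\mu\le0\}\) exceeds \(C\sqrt p/\alpha\).

In worst-case sample size, the two labels thus differ by a factor of order at least \(p\). Moving an operator out of the subcritical set requires changing its action on one invariant line or plane. Moving it into that set requires controlling every mode.

## 4. Constructions, interpretation, and limits

Both lower bounds use the same statistical fact. After a common random rotation and the addition of noise, repeated copies of two small matrix tuples are indistinguishable if their traces agree on words of logarithmic length. The signal may be a constant fraction of the noise in operator norm.

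For Theorem 1, the tuples are the generators of a Ramanujan graph and their negatives. Large girth makes the short traces agree, and expansion keeps the two rotation orbits far apart. The operator is built to have margin \(1/20-\|F\|^{1/2}\), where \(F\) is the residual of the equations defining the first orbit. This is a matrix analogue of the margin \(a-\sqrt{b_+}\) in RD's Jordan example. The covariance hides the coordinates holding the rotation, which would otherwise reveal the sign.

For Theorem 2, a Jordan chain of length \(2b\) is compared with a chain of length \(b\) together with a cycle of length \(b\), where \(b\approx\log p\). Words shorter than \(b\) cannot tell the two apart, although only the second has nonzero eigenvalues.

The results have three limits. They are minimax statements, so projection can still be very conservative at a particular operator, such as one with a separated simple root. The constants are not optimized, \(p_0\) is very large, and nothing is claimed about RD's two-asset simulations. Finally, the white-noise separation is located only between the orders \(p/\log p\) and \(p\).

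## 5. Conclusion

Projection pays for the full dimension of the operator in order to determine one sign. For a uniformly valid supercritical declaration over the dependent-data models of RD, that cost has the right worst-case order. A uniform improvement in rate requires further restrictions on the operator or the score covariance. Restricting attention to independent homoskedastic Gaussian data saves at most a squared logarithm in sample size.

## Appendix A. Indistinguishable rotations

Auxiliary symbols are local to each appendix. An \(n\times b\) *frame* is a real matrix \(U\) with \(U'U=I_b\).

### Lemma A.1: a zero-free spherical integral

Let \(n\) be sufficiently large and \(b\le n^{1/10}\). Let \(U\) be a uniform \(n\times b\) frame and \(u=\operatorname{vec}U\). For every complex symmetric \(W\) with \(\|W\|\le1/100\),

\[
\mathbb E\exp\!\left(\tfrac n2u'Wu\right)\ne0 .
\]

#### Proof

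*Step 1: centering.* Let \(\tau\) replace each \(n\times n\) block of an \(nb\times nb\) matrix by its trace divided by \(n\). This map preserves symmetry and does not increase the operator norm. Put \(E=\Lambda\otimes I_n-W\). The map

\[
\Lambda\mapsto\tau(W)+\tau\{E^2(I+E)^{-1}\}
\]

sends the complex symmetric matrices of norm at most \(1/50\) into themselves, so Brouwer's theorem gives a fixed point. At that point, \(R=(I+E)^{-1}=I-E+E^2(I+E)^{-1}\) satisfies

\[
\tau(R)=I_b,\qquad\|R-I\|\le1/25 .
\tag{A.1}
\]

*Step 2: Fourier inversion.* For \(G\in\mathbb R^{n\times b}\) and \(g=\operatorname{vec}G\), push the complex measure \(\exp\{-\frac n2g'(I+E)g\}\,dg\) forward by \(G\mapsto G'G\). In polar coordinates \(G=UP^{1/2}\), Lebesgue measure is proportional to \(\det(P)^{(n-b-1)/2}\,dP\,dU\). The image therefore has a continuous integrable density on the symmetric matrices. Its value at \(P=I\) is a nonzero multiple of the expectation in the lemma.

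The Fourier transform of this density is a Gaussian integral. By inversion, the expectation is a nonzero multiple of \(\int\psi(S)\,dS\) over real symmetric \(S\), where

\[
\psi(S)=e^{\frac{in}2\operatorname{tr}S}\det(I+i\mathbf SR)^{-1/2},
\qquad\mathbf S=S\otimes I_n,
\]

and the branch is continuous from \(S=0\).

To justify inversion, factor \(I+i\mathbf SR=(I+i\mathbf S)(I+F)\), with \(F=i(I+i\mathbf S)^{-1}\mathbf S(R-I)\). By (A.1), \(\operatorname{tr}F=0\) and \(\|F\|\le1/25\). Hence

\[
|\log\det(I+F)|\le\|F\|_F^2\le\tfrac n{625}\operatorname{tr}\{S^2(I+S^2)^{-1}\}\le\tfrac n{625}\log\det(I+S^2).
\]

It follows that

\[
|\psi(S)|\le\det(I+S^2)^{-n/8}\le(1+\|S\|_F^2)^{-n/8}.
\tag{A.2}
\]

*Step 3: localization.* Regard \(\psi\) as a function of \(x=\sqrt nS\in\mathbb R^d\) in orthonormal coordinates, where \(d=b(b+1)/2\le n^{1/5}\). Put \(r=n^{1/8}\), so that \(d\log n=o(r^2)\). Split the exponent in (A.2) in half and use \((1+|y|^2)^{-d}\le\prod_j(1+y_j^2)^{-1}\). This gives

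\[
\int_{|x|>r}|\psi|\,dx\le e^{-r^2/32}(\pi\sqrt n)^d=o(1).
\]

On the complex ball \(|x|\le2r\), expand the log determinant. The linear terms cancel by (A.1), leaving

\[
\psi(x)=\exp\{-\tfrac14x'Hx+O(n^{-1/8})\},
\qquad x'Hx=\operatorname{tr}\{(\mathbf SR)^2\}.
\]

Here \(H\) is complex symmetric, and \(\|H-I\|\le1/10\) by (A.1).

*Step 4: rotating the contour.* The binomial series gives \(\|H^t-I\|\le1/9\) for \(|t|\le1\). Set \(L_t=H^{-t/2}\) and

\[
\mathcal I(t)=\det L_t\int_{|x|\le r}\psi(L_tx)\,dx,\qquad0\le t\le1 .
\]

With \(N=-\frac12\log H\),

\[
\partial_t\{\det L_t\,\psi(L_tx)\}=\det L_t\,\operatorname{div}_x\{\psi(L_tx)Nx\}.
\]

For real \(x\), \(\operatorname{Re}\,x'H^{1-t}x\ge\frac89|x|^2\). The divergence theorem therefore gives \(|\mathcal I'(t)|\le(Cr)^de^{-r^2/5}=o(1)\). Finally, \(\mathcal I(1)=\det L_1\,(4\pi)^{d/2}(1+o(1))\) and \(|\det L_1|\ge(8/9)^d\), so \(|\mathcal I(1)|\ge1\). Thus \(\int\psi\,dx=\mathcal I(1)+o(1)\ne0\). All the estimates are uniform in \(W\) and \(b\). \(\square\)

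### Lemma A.2: matching short traces

Fix \(a>0\) and set \(\kappa=e^{-1-5/a}/5000\). Let \(n\) be sufficiently large, \(b\le n^{1/11}\), and \(sb\le n/2\). Let \(P=(P_1,P_2,P_3)\) and \(\widetilde P\) be triples of real \(b\times b\) matrices of norm at most one. Suppose every word of length at most \(a\log n\) in the matrices and their transposes has the same trace for both triples.

Let \(V\) be a uniform \(n\times sb\) frame, and let the \(Z_j\) have independent standard normal entries. Then replacing \(P\) by \(\widetilde P\) changes the law of

\[
\left(\kappa\sqrt n\,V(I_s\otimes P_j)V'+Z_j\right)_{j=1}^3
\]

by at most \(1/n\) in total variation.

#### Proof

Replace the \(s\) copies one at a time. At each step, condition on the columns of \(V\) belonging to the other copies and subtract their contribution. The remaining columns form a uniform frame \(U\) in a subspace of dimension \(\nu\in[n/2,n]\). Only the compression to that subspace is informative. It suffices to compare \(Y_j=\lambda UP_jU'+Z_j\) with its counterpart in dimension \(\nu\), where \(\lambda=\kappa\sqrt n\).

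Relative to pure noise, the density of \(Y\) is \(\exp(-\frac{\lambda^2}2\sum_j\|P_j\|_F^2)\,h_P(\lambda)\), where

\[
h_P(z)=\mathbb E_U\exp\Big(z\sum_j\langle UP_jU',Y_j\rangle\Big).
\]

The prefactor is the same for both triples. By the standard bound on the norm of a Gaussian matrix, \(\max_j\|Y_j\|\le4\sqrt n\) except with probability \(3e^{-n/2}\). Fix such a \(Y\).

The exponent equals \(\frac\nu2u'Wu\) with \(W=\frac z\nu\sum_j(P_j\otimes Y_j+P_j'\otimes Y_j')\). For \(|z|\le z_0=\sqrt n/5000\), we have \(\|W\|\le1/100\). By Lemma A.1, \(\log h_P\) is holomorphic on this disc. It vanishes at zero and has real part at most \(nb/200\). Carathéodory's coefficient inequality bounds its \(k\)th Taylor coefficient by \(nb\,z_0^{-k}/100\). The same holds for \(\widetilde P\).

The \(k\)th coefficient of \(h_P\) is a polynomial of degree \(k\) in \(P\), invariant under simultaneous orthogonal conjugation. Every such polynomial is a polynomial in traces of words of length at most \(k\) (Procesi, 1976). The coefficients of \(\log h_P\) and \(\log h_{\widetilde P}\) therefore agree for \(k\le a\log n\). Summing the remaining terms gives

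\[
|\log h_P(\lambda)-\log h_{\widetilde P}(\lambda)|\le nb\,(5000\kappa)^{a\log n}\le n^{-3}.
\]

One replacement costs at most \(n^{-3}+3e^{-n/2}\) in total variation, and there are at most \(n/2\) replacements. \(\square\)

## Appendix B. Proof of Theorem 1

### Two distant orbits

The following is a case of the theorem of Lubotzky, Phillips and Sarnak (1988). For every prime \(\ell\equiv1\pmod{20}\), the group \(\mathrm{PSL}_2(\mathbb F_\ell)\) has a six-regular Cayley graph with generators \(g_1^{\pm1},g_2^{\pm1},g_3^{\pm1}\). It has \(b=\ell(\ell^2-1)/2\) vertices and girth at least \(2\log_5\ell\), and all its adjacency eigenvalues are at least \(-2\sqrt5\).

Put \(n=\lfloor p/19\rfloor\). For large \(p\), the prime number theorem in progressions supplies such a prime in \([\frac12n^{1/33},n^{1/33}]\). Then \(b\le n^{1/11}\), and the girth exceeds \((\log n)/30\).

Let \(P_j\) be the permutation matrix of \(g_j\) in the regular representation. An odd word shorter than the girth has trace zero, because an odd closed walk contains an odd cycle. Even words are unchanged by \(P\mapsto-P\). Lemma A.2 therefore applies to \(P\) and \(-P\), with \(a=1/30\) and the corresponding \(\kappa\).

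Let \(s=\lfloor n/(2b)\rfloor\), \(k=sb\in[n/4,n/2]\), and \(B_j=I_s\otimes P_j\). For an \(n\times k\) frame \(V\), write \(X(V)=(VB_jV')_{j=1}^3\). For two frames \(V\) and \(\widetilde V\), put \(O=V'\widetilde V\). Then

\[
\|X(V)+X(\widetilde V)\|_F^2=6k+\Big\langle O,\sum_j(B_j'OB_j+B_jOB_j')\Big\rangle .
\]

The operator acting on \(O\) is the sum of the six generators in an orthogonal representation of the group. Every irreducible representation occurs in the regular one, so its eigenvalues are at least \(-2\sqrt5\). Since \(\|O\|_F^2\le k\),

\[
\|X(V)+X(\widetilde V)\|_F\ge\sqrt{(6-2\sqrt5)k}\ge0.6\sqrt n .
\tag{B.1}
\]

### A margin that measures a residual

For a triple \(X\) of \(n\times n\) matrices and \(G\in\mathbb R^{n\times k}\), define block-diagonal matrices with rectangular blocks:

\[
N=\bigoplus_{j=1}^3\begin{pmatrix}X_j&-GB_j\end{pmatrix}\oplus\begin{pmatrix}I_k&-G'\end{pmatrix},
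\qquad
L=\bigoplus_{j=1}^3\begin{pmatrix}I_n\\G'\end{pmatrix}\oplus\begin{pmatrix}I_k\\G\end{pmatrix}.
\]

Their product is the residual

\[
F=NL=\bigoplus_{j=1}^3(X_j-GB_jG')\oplus(I_k-G'G).
\]

Set

\[
\Gamma(X,G)=\begin{pmatrix}0&N&0&0\\0&0&L&0\\0&0&0&L'\\N'&0&0&0\end{pmatrix}.
\]

This matrix is affine in \((X,G)\) and has size \(14n+10k\le p\). Pad it with zeros to size \(p\).

Apart from the padding, \(\Gamma^4\) is block diagonal with blocks \(FF'\), \(L(F'N)\), \(F'F\) and \((N'F)L'\). Reversing the two factors in the second or fourth block gives \(F'F\). Also, \(\Gamma\) is similar to \(i\Gamma\). Its nonzero eigenvalues are therefore \(\pm\sqrt\sigma\) and \(\pm i\sqrt\sigma\), where \(\sigma\) ranges over the nonzero singular values of \(F\). In particular,

\[
\mu\{\Gamma(X,G)\}=-\|F\|^{1/2}.
\tag{B.2}
\]

### Lemma B.1: robustness of the residual

There is an absolute constant \(C_1\) with the following property. If \(\|X_j\|,\|G\|\le p^2\), \(\|F\|\ge1/100\), and \(\|E\|<p^{-C_1}\), then \(\mu\{\Gamma(X,G)+E\}<-1/20\).

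#### Proof

Choose \(t\in(1/20,1/10)\) so that \(-t\) is at distance at least \(1/(80p)\) from zero and from the real part of every eigenvalue of \(\Gamma\). On the line \(\operatorname{Re}z=-t\), we have \(|z|\ge1/20\) and \(|z^4-\sigma^2|\ge(80p)^{-4}\) for every singular value \(\sigma\) of \(F\).

If \(|z|\ge\|\Gamma\|+1\), the resolvent has norm at most one. Otherwise use

\[
(z-\Gamma)^{-1}=(z^3+z^2\Gamma+z\Gamma^2+\Gamma^3)(z^4-\Gamma^4)^{-1}.
\]

The first and third blocks of \(\Gamma^4\) are symmetric. The identity

\[
(w-A_1A_2)^{-1}=w^{-1}\{I+A_1(w-A_2A_1)^{-1}A_2\}
\]

reduces the other two to the symmetric matrix \(F'F\). Every factor is bounded by a fixed power of \(p\). Hence \(\|(z-\Gamma)^{-1}\|\le p^{C_1}\) on the whole line.

No eigenvalue of \(\Gamma+\theta E\), \(0\le\theta\le1\), can then lie on the line. By (B.2), there is an eigenvalue to its left at \(\theta=0\). There is therefore one at \(\theta=1\). \(\square\)

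### The covariance and the priors

Let \(\mathcal L(X,G)=\Gamma(X,G)-\Gamma(0,0)\). Counting entries gives \(\|\mathcal L(X,G)\|_F^2=2\|X\|_F^2+16\|G\|_F^2\). Define \(\Omega\) as the covariance of

\[
Z=\mathcal L\!\left(\frac{Z_X}{\kappa\sqrt n},\ pZ_G\right)+p^{-C_1-1}Z_\perp .
\]

Here \(Z_X\), \(Z_G\) and \(Z_\perp\) are independent standard Gaussians, the last on the orthogonal complement of the range of \(\mathcal L\). The eigenvalues of \(\Omega\) are \(2/(\kappa^2n)\), \(16p^2\) and \(p^{-2C_1-2}\), so its condition number is at most \(p^C\). For \(E\) in the complement,

\[
\|\mathcal L(X,G)+E\|_\Omega^2=\kappa^2n\|X\|_F^2+p^{-2}\|G\|_F^2+p^{2C_1+2}\|E\|_F^2 .
\tag{B.3}
\]

For a uniform frame \(V\), let \(\pi_\pm\) be the law of

\[
M_\pm(V)=\tfrac1{20}I+\Gamma(\pm X(V),V).
\]

*Property 1.* The residual of \(M_+(V)\) is zero, so (B.2) gives \(\mu(M_+)=1/20\).

*Property 2.* Suppose that \(\mu(\widetilde M)\ge0\) and \(\|\widetilde M-M_-(V)\|_\Omega\le\kappa n/2\). Write \(\widetilde M=\frac1{20}I+\Gamma(X,G)+E\), with \(E\) in the complement. By (B.3),

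\[
\|X+X(V)\|_F\le\sqrt n/2,\qquad\|G\|\le p^2,\qquad\|E\|<p^{-C_1}.
\]

Lemma B.1 forces \(\|F\|<1/100\). The polar factor \(\widetilde V\) of \(G\) is then a frame with \(\|G-\widetilde V\|\le1/100\). It follows that \(\|X_j-\widetilde VB_j\widetilde V'\|\le1/30\) for each \(j\), and hence

\[
\|X(V)+X(\widetilde V)\|_F\le\tfrac12\sqrt n+\tfrac1{30}\sqrt{3n}<0.6\sqrt n .
\]

This contradicts (B.1). Thus \(D_\Omega(M_-)\ge\kappa n/2\ge c_1p\).

*Property 3.* Apart from noise independent of the parameter, the observation is equivalent to

\[
\left(\pm\kappa\sqrt n\,X(V)+Z_X,\ \ V/p+Z_G\right).
\]

Replacing the second component by \(Z_G\) costs at most \(\|V\|_F/(2p)\le p^{-1/2}/2\) in total variation under each prior. Lemma A.2 then compares the first components. The total is at most \(p^{-1/2}+1/n\le2p^{-1/2}\). \(\square\)

## Appendix C. Proof of Theorem 2

Put \(b=\lfloor\log p\rfloor+1\) and \(s=\lfloor p/(4b)\rfloor\). Let \(J_b\) be the nilpotent shift and \(\Pi_b\) the cyclic shift, both of size \(b\). Define the \(p\times p\) matrix

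\[
A_0=\{I_s\otimes(J_b\oplus\Pi_b)\}\oplus0 .
\]

### Lemma C.1: the cost of removing the cycles

For large \(p\), if every eigenvalue of \(A_0+E\) has nonpositive real part, then \(\|E\|_F\ge c_4\sqrt p/b\).

#### Proof

Write \(\delta=\|E\|_F\). We may assume \(\delta\le\sqrt p\). By subtracting an arbitrarily small multiple of \(I\), we may also assume that the eigenvalues \(\lambda_j\) of \(A_0+E\) have negative real parts.

Put \(r=1+1/b\), \(R(z)=(z-A_0)^{-1}\), and

\[
v(z)=-\log|\det(I-RE)|-\operatorname{Re}\operatorname{tr}(RE).
\]

This function is harmonic near \(\mathcal D=\{|z|\ge r,\ \operatorname{Re}z\ge0\}\) and is \(O(|z|^{-2})\) at infinity. The inequality \(\log|1-w|\le-\operatorname{Re}w+|w|^2/2\), together with Schur's eigenvalue inequality, gives \(v\ge-\frac12\|RE\|_F^2\).

The map \(\zeta=z-r^2/z\) takes the interior of \(\mathcal D\) conformally onto the right half-plane. Multiply Poisson's formula at a real point \(\zeta\) by \(\zeta\), and let \(\zeta\to\infty\). This shows that \(\int_{\partial\mathcal D}v\,|d\zeta|=0\). Therefore

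\[
\int_{\partial\mathcal D}|v|\,|d\zeta|\le\int_{\partial\mathcal D}\|RE\|_F^2\,|d\zeta|\le Cb\delta^2 .
\tag{C.1}
\]

For the last inequality, note that \(\|A_0\|\le1\). On the arc, \(|d\zeta|=2r\cos\theta\,d\theta\), and Parseval's identity gives

\[
\int_{-\pi}^{\pi}\|R(re^{i\theta})E\|_F^2\,d\theta\le\frac{2\pi\delta^2}{r^2-1}.
\]

On the two rays, \(|d\zeta|\le2|dz|\) and \(\|R\|\le(|z|-1)^{-1}\).

Since \(\det(z-A_0)=z^p(1-z^{-b})^s\),

\[
s\log|1-z^{-b}|=v(z)+\operatorname{Re}\operatorname{tr}(RE)+\sum_j\log|1-\lambda_j/z| .
\tag{C.2}
\]

Fix a smooth probability density \(\chi\) supported in \((-\pi/4,\pi/4)\). Integrate (C.2) at \(z=re^{i\theta}\) against \(\chi(\theta)e^{ib\theta}\). The four terms are estimated as follows.

- The left side gives \(s\{-\frac12r^{-b}+O(b^{-2})\}\), whose modulus is at least \(s/6\).
- By (C.1), the term \(v\) contributes at most \(Cb\delta^2\).
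- The Fourier coefficients of \(\operatorname{tr}(RE)=\sum_kz^{-k-1}\operatorname{tr}(A_0^kE)\) are at most \(\sqrt p\,\delta\), and those of \(\chi\) are summable. This term contributes at most \(C\sqrt p\,\delta\).
- On the support of \(\chi\), \(|z-\lambda_j|\ge r/\sqrt2\). Thus \(\log|1-\lambda_j/z|\) and its first two derivatives in \(\theta\) are \(O(1+|\lambda_j|)\). Also \(\sum_j|\lambda_j|\le\sqrt p\,\|A_0+E\|_F\le2p\). Two integrations by parts bound the last contribution by \(Cp/b^2\).

Since \(s\ge p/(5b)\), the ratio \(x=b\delta/\sqrt p\) satisfies \(1/30\le C(x^2+x+1/b)\). It is therefore bounded away from zero. \(\square\)

### The priors

Read a word of length less than \(b\) in a shift and its transpose as a walk with steps \(\pm1\). If the walk does not return to its start, its trace is zero for \(J_b\), \(J_{2b}\) and \(\Pi_b\). Otherwise, let \(w\) be its maximum position minus its minimum position. The three traces are then \(b-w\), \(2b-w\) and \(b\). Hence \(P_+=J_{2b}\) and \(P_-=J_b\oplus\Pi_b\) have equal traces on all these words.

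Apply Lemma A.2 with \(n=p\), \(a=1\), block size \(2b\), and the other two matrices in each triple equal to zero. Let \(\pi_\pm\) be the law of

\[
M_\pm=\kappa\sqrt p\,\{p^{-1}I-V(I_s\otimes P_\pm)V'\}.
\]

The laws of \(\widehat M\) differ by at most \(1/p\) in total variation. Since \(P_+\) is nilpotent, \(\mu(M_+)>0\). The matrix \(V(I_s\otimes P_-)V'\) is orthogonally similar to \(A_0\), so Lemma C.1 gives

\[
D_I(M_-)\ge\kappa\sqrt p\left(c_4\sqrt p/b-p^{-1/2}\right)\ge c_2p/\log p .\qquad\square
\]

## Appendix D. Regime decisions

### Proof of Theorem 3

For (a), the Wald region contains the truth with limiting probability at least \(1-\alpha\). On that event, uniform consistency of \(\widehat\Sigma\) places the whole region within Wald distance \(2\sqrt q\,(1+o_P(1))\) of the truth. With probability tending to one on that event, the region contains no point with \(m\ge0\).

For (b) and (c), use a constant state dictionary and take \(Q=I\) and \(c=1\). Returns are independent \(N(0,I)\) vectors and capacity measurements are independent \(N(1,1)\) variables. These two sequences are independent of each other and of the flow block. Put \(X_t=W_t\), and let \(K\) range over a fixed compact neighborhood of \(-\frac12I\). A scale \(\gamma\), depending on \(p\) but not on \(T\), is chosen below.

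*Design for (b).* Let \(S_t\) be a stationary Markov chain on \(\{0,1,\dots,p\}\). From \(0\), it moves to \(0\) or \(1\) with equal probability. From \(1\), it runs deterministically through \(2,\dots,p\) and returns to \(0\). Let \(W_t=\xi_te_{S_t}\), where the \(\xi_t\) are independent random signs, the \(e_j\) are coordinate vectors, and \(e_0=0\).

For each pass through \(1,\dots,p\), draw an independent matrix \(H\sim N(0,\gamma^2\Omega/(p+2))\), with \(\Omega\) from Theorem 1. Set \(\varepsilon_t=HW_t\) during the pass and \(\varepsilon_t=0\) in state \(0\).

The process regenerates at the aperiodic state \(0\) after at most \(p\) steps, so it is geometrically absolutely regular. All moments exist, \(\mathbb E\varepsilon_tW_t'=0\), and \(\mathbb EX_tW_t'=I/(p+2)\). The cross-impact score \((p+2)\varepsilon_tW_t'\) sums to \((p+2)H\) over a pass, and passes occur at rate \(1/(p+2)\). Its long-run covariance is thus \(\gamma^2\Omega\). The three score blocks are independent, and A1–A6 hold.

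For large \(T\), the number of passes meeting the sample is bounded by a deterministic integer \(n_T\le2T/(p+2)\). The data are a function of \(n_T\) independent copies of \(K+H\) and of variables whose law does not involve \(K\). The mean of those copies is sufficient and has covariance at least \(\gamma^2\Omega/(2T)\). The sample can therefore be simulated, without knowledge of \(K\), from one draw of \(N(K,\gamma^2\Omega/(2T))\).

*Design for (c).* Take \(W_t\sim N(0,I)\) and \(\varepsilon_t\sim N(0,\gamma^2I)\), all independent, and put \(\Omega=I\). The cross-impact score covariance is \(\gamma^2I\), and A1–A6 again hold. Given the flows, least squares is sufficient. On the event \(\sum_tW_tW_t'\preceq2TI\), its covariance is at least \(\gamma^2I/(2T)\). This event has probability tending to one, so the same simulation works with \(o(1)\) error in total variation.

*Testing bound.* In either design, set

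\[
K=-\tfrac12I+\frac{\gamma}{\sqrt{2T}}\,M,
\]

with \(M\) drawn from the corresponding prior. The sample can be simulated from (3.2), and \(m=\gamma\mu(M)/\sqrt{2T}\). A valid classifier therefore declares SUP with average probability at most \(\alpha+2p^{-1/2}+o(1)\) under \(\pi_-\). Choose \(P_T\) at a support point where this bound holds.

*Wald distance.* Let \((\widetilde Q,\widetilde K,\widetilde c)\) lie at Wald distance \(x\le p\) from \(\vartheta(P_T)\). Then \(\widetilde K=K+\gamma E/\sqrt T\) with \(\|E\|_\Omega\le x\). Moreover, \(\widetilde c\,\widetilde Q^{-1}=I+O(T^{-1/2})\), with a constant depending only on \(p\). Hence

\[
\widetilde c\,\widetilde Q^{-1}\widetilde K+\tfrac12I=\frac\gamma{\sqrt{2T}}\left(M+\sqrt2E+E_1\right),
\qquad\|E_1\|_F\le C_p/\gamma+o(1),
\]

uniformly over the compact support of the prior. Choose \(\gamma\) so that \(\|E_1\|_\Omega\le1\) for all large \(T\). If the perturbed margin is nonnegative, then \(D_\Omega(M)\le\sqrt2x+1\). Thus

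\[
\Delta_T(P_T)\ge\min\{p,\ (D_\Omega(M)-1)/\sqrt2\}.
\]

Theorems 1 and 2 complete the proof. \(\square\)

### Proof of Proposition 4

The set \(\{\mu\le0\}\) is the union, over real subspaces \(\mathcal V\) of dimension one or two, of the closed convex cones

\[
\mathcal K_{\mathcal V}=\{M:M\mathcal V\subseteq\mathcal V,\ \operatorname{tr}(M|_{\mathcal V})\le0\}.
\]

Each cone contains every matrix vanishing on \(\mathcal V\), so its polar consists of matrices of rank at most two. By duality, the distance from \(M\) to \(\mathcal K_{\mathcal V}\) is the supremum of \(\langle R,M\rangle\) over polar elements with \(\langle R,\Omega R\rangle\le1\). Let \(D^-\) denote the distance to the union. Then

\[
|D^-(\widehat M)-D^-(M)|\le\xi:=\sup\{\langle R,Z\rangle:\operatorname{rank}R\le2,\ \langle R,\Omega R\rangle\le1\}.
\]

The complex matrices of rank at most two form an irreducible algebraic cone of dimension \(d=4p-4\). Its degree is

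\[
\prod_{j=0}^{p-3}\binom{p+j}2\Big/\binom{2+j}2\le\binom{2p-3}{p-2}^2\le16^p
\]

(Harris, 1992, Example 19.10). Its image under \(\Omega^{1/2}\) has the same dimension and degree.

Let \(\omega\) be the volume of the unit ball of \(\mathbb C^d\). By Lelong's theorem, a ball of radius \(t\) centered on the cone cuts out volume at least \(\omega t^{2d}\). For a ball centered at the origin, the volume is exactly the degree times \(\omega t^{2d}\) (Chirka, 1989, Section 15). An \(\epsilon\)-separated subset of the cone within the unit ball therefore has at most \(16^p(1+2/\epsilon)^{8p}\) points. Dudley's entropy bound gives \(\mathbb E\xi\le C\sqrt p\).

Declare SUB when \(D^-(\widehat M)>C\sqrt p/\alpha\). By Markov's inequality, this test has level \(\alpha\), and it has power at least \(1-\alpha\) when \(D^-(M)>2C\sqrt p/\alpha\). \(\square\)
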